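# The Price of Continuous Kernels in Gaussian-Process Abstractions for Formal Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstractions learned by Gaussian process (GP) regression certify an unknown system on the premise that its dynamics lie in the function space of the kernel. In practice this holds only up to some error, which regression on $N$ samples may amplify by a factor of order $\sqrt N$. The discontinuous binary-tree kernel, recently introduced to formal verification, does not amplify this error at all. In this paper, we determine for every dimension whether a continuous kernel can do the same. In dimension three or more, *every* continuous kernel under which no two states are perfectly correlated has worst-case amplification of the largest possible order, $\sqrt N$. No smoothness, stationarity, or spectral condition is needed. In dimension two, the amplification is always unbounded, but a suitable kernel keeps it below any given power of $N$. Only in dimension one can it be bounded. Consequently, multivariate GP regression with any such kernel diverges for some continuous function on some dense input sequence. For the binary-tree kernel, we give an error bound that needs no Gram matrix and yields sound bounds on infinite-horizon reachability probabilities.

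## 1. Introduction

Safety-critical systems are increasingly verified from data. A common approach learns the dynamics by *Gaussian process* (GP) regression, encloses them in a band around the posterior mean, and converts the band into an *interval Markov chain* (IMC) (Jackson et al., 2020). The band is derived for functions in the *reproducing kernel Hilbert space* (RKHS) of the kernel. A physical system with friction or saturation is at best close to such a function. The certificate therefore depends on how regression treats the remaining discrepancy.

Schön et al. (2024) proposed to build abstractions from the *binary-tree* (BT) kernel of Cohen et al. (2022), whose posterior is piecewise constant. Their error bound for dynamics outside its RKHS uses the Gram matrix of a second kernel, and they ask whether this matrix can be avoided. They also argue that a tree-like kernel cannot be refined into a continuous one. Both points raise the question of whether discontinuity is only a computational convenience.

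In this paper, we show that it provides a robustness that continuous kernels cannot have. Let $\Lambda_N$ be the largest factor by which GP regression on $N$ inputs magnifies a uniform perturbation of the unknown function. For a fixed noise level, and kernels under which no two states are perfectly correlated, we obtain the following classification.

| State dimension | Continuous kernels | BT kernel |
|---|---|---|
| $n=1$ | $\Lambda_N\le1$ is attainable | $\Lambda_N\le1$ |
| $n=2$ | always $\Lambda_N\to\infty$, but $O(N^\alpha)$ is attainable for each $\alpha>0$ | $\Lambda_N\le1$ |
| $n\ge3$ | always $\Lambda_N=\Theta(\sqrt N)$ | $\Lambda_N\le1$ |

The first row and the last column follow from classical results. Our contributions are as follows.

- We prove the lower bounds for $n\ge2$. They cover rough, non-stationary, and deep kernels alike (Theorem 1).
- We show that the thresholds are sharp, using an $L^p$ inequality for operators of order slightly above two (Theorem 2).
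- We deduce that GP regression with any such kernel can diverge for $n\ge2$ (Corollary 2) and can produce false certificates for $n\ge3$ (Theorem 4).
- We give an error bound for the BT kernel that needs no Gram matrix (Theorem 3).

**Related work:** The upper bound of order $\sqrt N$ is used by Bogunovic and Krause (2021) to enlarge GP confidence bands. Fiedler et al. (2021) treat perturbations of the kernel. Du et al. (2020) and Lattimore et al. (2020) prove lower bounds on amplification for specially constructed finite-dimensional features. Karvonen and Oates (2026) criticize very smooth kernels through their posterior variance. Our lower bound applies to every kernel in the class, however rough.

In approximation theory, $\Lambda_N$ is a worst-case Lebesgue constant. For quasi-uniform inputs and Sobolev-type kernels, upper bounds are given by De Marchi and Schaback (2010) and Hangelbroek et al. (2010). Vazquez and Bect (2010) relate the consistency of kriging for all continuous functions to bounded Lebesgue functions. Song et al. (2013) require Lebesgue constant at most one on all point sets for their $\ell^1$ representer theorem, and give univariate examples. Theorem 1 shows that no continuous, strictly positive-definite kernel on a multivariate cube meets this condition, even if one is replaced by another constant. In this respect it resembles the obstruction of Mairhuber (1956) to multivariate Haar spaces.

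Regression with nonnegative weights of sum at most one is an *averager* in the sense of Gordon (1995). The matrices with this property are potentials of Markov chains, and they include ultrametric matrices (Martínez et al., 1994; Dellacherie et al., 2014). Since planar Brownian motion does not hit points, this theory suggests an obstruction for $n\ge2$ when the weights are nonnegative. We know of no earlier result covering signed weights and arbitrary continuous kernels.

Sec. 2 states the problem, and Sec. 3 contains the main results. Sec. 4 applies them to verification, and Sec. 5 gives an example. The proofs are in the appendix.

## 2. Preliminaries and Problem Statement

Let $\mathbb X=[-1,1]^n$. By rescaling, the results on kernels hold on any cube. We write $|\cdot|$ for the Euclidean norm and $A^+$ for the pseudoinverse of a matrix $A$.

**RKHS theory:** A *kernel* is a symmetric positive-semidefinite function $k$ on $\mathbb X\times\mathbb X$. Its RKHS is $\mathcal H_k$, and $k_x:=k(x,\cdot)$. We consider bounded kernels and set $\bar k:=\sup_xk(x,x)$.

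**Dynamical systems:** The system is
$$x_{t+1}=f(x_t)+v_t,\qquad v_t\sim\mathcal N(\cdot\,|\,0,\sigma_v^2I_n)\ \text{i.i.d.},\tag{1}$$
with $\sigma_v>0$ and unknown bounded measurable $f:\mathbb X\to\mathbb R^n$. For a target $\mathcal T\subset\mathbb X$, let $V(x)$ be the probability of reaching $\mathcal T$ from $x$ before leaving $\mathbb X$. The data consist of inputs $X_N=[x_i]_{i=1}^N$ and outputs $y_i=f(x_i)+v_i$. The inputs may repeat and are independent of the noise. Each component $f_d$ is learned separately, and we drop the index $d$ where possible.

**GP regression:** Let $K_N=[k(x_i,x_j)]_{i,j}$ and $k_N(x)=[k(x_i,x)]_i$. For a regularization parameter $\lambda\ge0$, the *weights*, posterior mean, and posterior variance are
$$\omega(x):=(K_N+\lambda I)^+k_N(x),\quad \mu_N(x):=\sum_i\omega_i(x)y_i,\quad \sigma_N^2(x):=k(x,x)-\omega(x)^\top k_N(x).$$
The Bayesian choice is $\lambda=\sigma_v^2$, and $\lambda=0$ gives interpolation. Both $k_N(x)$ and $\omega(x)$ lie in the range of $K_N$, so equal inputs receive equal weights. The residual $g:=k_x-\sum_i\omega_i(x)k_{x_i}$ satisfies
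$$g(x_i)=\lambda\omega_i(x),\qquad g(x)=\sigma_N^2(x)=\|g\|_{\mathcal H_k}^2+\lambda|\omega(x)|^2.\tag{2}$$
Moreover, $\omega(x)$ minimizes the last expression over all weight vectors.

**Definition 1 (Amplification).** $\Lambda_N(k,\lambda):=\sup_{X_N\in\mathbb X^N}\sup_{x\in\mathbb X}\|\omega(x)\|_1$.

If $\|f-f_0\|_\infty\le\eta$ for some $f_0$ with $\|f_0\|_{\mathcal H_k}\le B$, then (2) gives
$$|\mu_N(x)-f(x)|\le B\sigma_N(x)+\Big|\sum_i\omega_i(x)v_i\Big|+(1+\|\omega(x)\|_1)\,\eta.\tag{3}$$
A continuous perturbation with values $\eta\operatorname{sgn}\omega_i(x)$ at the inputs moves $\mu_N(x)$ by exactly $\eta\|\omega(x)\|_1$. By (2) and Cauchy–Schwarz, every kernel satisfies
$$\Lambda_N(k,\lambda)\le\sqrt{\bar kN/\lambda}\qquad(\lambda>0).\tag{4}$$

**Problem statement:** We ask whether the choice of kernel can improve on (4) within the following class.

**Assumption 1.** The kernel $k$ is continuous, and $k(x,x')^2<k(x,x)k(x',x')$ for all $x\ne x'$.

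**Problem 1.** Determine how slowly $\Lambda_N(k,\lambda)$ can grow under Assumption 1.

**Remark 1.** Every continuous, strictly positive-definite kernel satisfies Assumption 1. Some condition of this kind is necessary, since a kernel that ignores all coordinates but one is effectively univariate.

## 3. System Identification Under Misspecification

We first examine the BT kernel, then solve Problem 1, and finally derive a statistical error bound.

### 3.1 Binary-Tree Gaussian Processes

Let $\Xi(a)$ be measurable cells indexed by binary strings, with $\Xi(\emptyset)=\mathbb X$ and $\Xi(a)$ the disjoint union of $\Xi(a0)$ and $\Xi(a1)$. Let $\Psi_l(x)$ be the string of length $l$ whose cell contains $x$.

**Definition 2 (BT kernel; Cohen et al., 2022).** For coefficients $w_l\ge0$, the BT kernel of precision $q$ is
$$\hat k_q(x,x'):=\sum_{l=1}^qw_l\,\mathbf 1\big(\Psi_l(x)=\Psi_l(x')\big).$$

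For $\lambda>0$, its posterior is computed by the two-pass smoother on trees (Chou et al., 1994). At a leaf $a$, let $p_a$ be the number of inputs in $\Xi(a)$ divided by $\lambda$, and let $\bar y_a$ be their mean output. With $\gamma_a:=w_{|a|}p_a/(1+w_{|a|}p_a)$, the upward pass is
$$p_a=\sum_{a'\in\{a0,a1\}}(1-\gamma_{a'})p_{a'},\qquad \bar y_a=\frac1{p_a}\sum_{a'\in\{a0,a1\}}(1-\gamma_{a'})p_{a'}\bar y_{a'},\tag{5}$$
where $\bar y_a:=0$ if $p_a=0$. Write $a^-$ for the parent of $a$. The downward pass starts from $\hat\mu_\emptyset=\hat\sigma_\emptyset=0$ and sets
$$\hat\mu_a=(1-\gamma_a)\hat\mu_{a^-}+\gamma_a\bar y_a,\qquad \hat\sigma_a^2=(1-\gamma_a)^2\hat\sigma_{a^-}^2+(1-\gamma_a)w_{|a|}.\tag{6}$$

The next statement is a form of the theorem on ultrametric matrices by Martínez et al. (1994).

**Proposition 1 (No amplification).** On a leaf cell $\Xi(s)$, the posterior mean and variance of $\hat k_q$ are $\hat\mu_s$ and $\hat\sigma_s^2$. The weights are nonnegative and sum to at most one. Hence $\Lambda_N(\hat k_q,\lambda)\le1$.

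### 3.2 Continuous Kernels

The following theorem is our main result.

**Theorem 1 (Price of continuity).** Let $k$ satisfy Assumption 1.

1. If $n\ge3$, there is $c>0$, depending only on $k$, such that
$$\Lambda_N(k,\lambda)\ge c\sqrt{\frac{N}{1+\lambda}}\qquad\text{for all }\lambda\ge0\text{ and }N\ge1+\lambda.$$
In particular, $\Lambda_N(k,\lambda)=\Theta(\sqrt N)$ for every fixed $\lambda>0$.
2. If $n=2$, then $\Lambda_N(k,\lambda)\to\infty$ as $N/(1+\lambda)\to\infty$.

The proof uses ratios of kernel sections as coordinates and places the inputs in a slab of width $t$ in these coordinates. If the GP can estimate the slope across the slab, it extrapolates that slope and amplifies by $1/t$. In one dimension, roughness of the prior can prevent this. In higher dimensions, the roughness averages out along a typical slab. This averaging gains half a derivative in the plane and a full derivative in space, whatever the kernel.

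**Remark 2.** For $n\ge2$, increasing $\lambda$ keeps the amplification bounded only if $\lambda$ is at least of order $N$. Shortening the length scale of a stationary kernel on $\mathbb R^n$ does not help, because it amounts to enlarging the cube.

Neither threshold in Theorem 1 can be lowered. Recall that the planar Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(1+|\xi|^2)^{-1-\nu}$. We normalize it to $\bar k=1$.

**Theorem 2 (Sharpness).** Let $\lambda>0$.

1. For $n=2$ and every $\alpha\in(0,\frac12)$, there is $\nu_0>0$ such that every Matérn kernel with $\nu\le\nu_0$ satisfies, for all inputs and all $x$,
$$\|\omega(x)\|_1\le\big(N\sigma_N^2(x)/\lambda\big)^\alpha\le(N/\lambda)^\alpha .$$
2. For $n=1$, the kernel $e^{-|x-x'|}$ has $\Lambda_N\le1$.

For fixed inputs and $\lambda>0$, the weights depend continuously on finitely many kernel values. Theorem 1 therefore gives a general form of the observation by Schön et al. (2024).

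**Corollary 1 (No continuous limit).** Let $n\ge2$ and $\lambda>0$. No sequence of kernels with $\sup_{j,N}\Lambda_N(k^{(j)},\lambda)<\infty$ converges pointwise to a kernel satisfying Assumption 1.

The effect persists for a single function and inputs that fill the state space.

**Corollary 2 (Divergence and convergence).** Let $n\ge2$, and let $k$ satisfy Assumption 1.

1. Fix $\lambda>0$, or $\lambda=0$ if $k$ is strictly positive definite. Let $r_N=1$ if $n=2$, and let $1\le r_N=o(\sqrt N)$ be arbitrary if $n\ge3$. There are a dense input sequence and a state $x^*$ such that, with noise-free outputs, $\limsup_N|\mu_N(x^*)|/r_N=\infty$ for a residual set of $f\in C(\mathbb X)$.
2. Let $k$ be strictly positive definite and $\lambda=\sigma_v^2$. There are $f\in C(\mathbb X)$, a state $x^*$, and a distribution with full support such that, with i.i.d. inputs and noisy outputs, $\limsup_N|\mu_N(x^*)|=\infty$ almost surely.
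3. In contrast, take the BT kernel with $q=\infty$, summable $w_l>0$, and $\lambda>0$. Suppose that its cells have nonempty interiors and diameters tending uniformly to zero with depth. With noise-free outputs, $\|\mu_N-f\|_\infty\to0$ for every $f\in C(\mathbb X)$ and every dense input sequence.

**Remark 3.** The lower bounds concern the worst case over inputs, so they do not conflict with stability on quasi-uniform grids. They do not cover kernels fitted to the outputs, or smoothers that are not GP posteriors.

### 3.3 Statistical Error Bound

For the BT kernel, nonnegative weights let us bound the bias during the downward pass. Suppose that $\rho_a$ bounds the oscillation of every $f_d$ on $\Xi(a)$, and that $b_\emptyset\ge\max_d\|f_d\|_\infty$. Define
$$b_a:=(1-\gamma_a)b_{a^-}+\gamma_a\rho_a,\qquad \varepsilon(s):=b_s+\hat\sigma_s\sqrt{2\log(2^{q+1}n/\delta)}.\tag{7}$$

**Theorem 3 (Error bound without Gram matrices).** Let $\lambda=\sigma_v^2$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
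$$|\hat\mu_{s,d}-f_d(x)|\le\varepsilon(s)\quad\text{for all leaves }s,\text{ all }x\in\Xi(s),\text{ and all }d.$$
Given the encoded inputs and the numbers $\rho_a$, all means and radii are computed in $O(n(N+2^q))$ operations.

**Remark 4.** Suppose that each $f_d$ is within $\eta$ of a function of norm at most $B$ in some RKHS $\mathcal H_k$. Then we may take
$$\rho_a=B\sup_{x,x'\in\Xi(a)}\|k_x-k_{x'}\|_{\mathcal H_k}+2\eta,\qquad b_\emptyset=B\sqrt{\bar k}+\eta.$$
The case $\eta=0$ answers the question of Schön et al. (2024). Misspecification adds at most $2\eta$ to the radius, for all $N$ and all inputs.

## 4. Verification Approach

Take a finite partition in which $\mathcal T$ is a union of cells, and add an absorbing state $\bot$ with $\Xi(\bot):=\mathbb R^n\setminus\mathbb X$. For each cell $s$, let $\mathsf B(s)$ be a box centered at the posterior mean at a fixed point of $\Xi(s)$. The IMC has transition bounds
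$$\underline{\mathbf t}(s'|s):=\min_{m\in\mathsf B(s)}\mathcal N(\Xi(s')|m,\sigma_v^2I_n),\qquad \bar{\mathbf t}(s'|s):=\max_{m\in\mathsf B(s)}\mathcal N(\Xi(s')|m,\sigma_v^2I_n).\tag{8}$$
Unlike Schön et al. (2024), we use the process-noise covariance here. The posterior variance enters through the box.

Initialize value iteration with the indicator of the target cells, and keep the values one on the target and zero at $\bot$. Let $V_{\min}$ and $V_{\max}$ be the monotone limits obtained by minimizing and maximizing over the distributions that obey (8).

**Theorem 4 (Sound and false certificates).** Let $\lambda=\sigma_v^2$.

1. For the BT kernel and boxes of radius (7), with probability at least $1-\delta$,
$$V_{\min}(\Psi_q(x))\le V(x)\le V_{\max}(\Psi_q(x))\quad\text{for all }x\in\mathbb X.$$
2. Let $n\ge3$ and $\eta\in(0,1]$, and let $k$ satisfy Assumption 1. Suppose that $\mathcal T$ has positive volume and is disjoint from some subcube. There are $h,p_0>0$ and, for each $N$, inputs, an initial state, and continuous dynamics with $\max_d\|f_d\|_\infty\le\eta$ such that $V(x_{\rm init})\ge p_0$. Yet, for cells of diameter at most $h$ and boxes of radius $o(\sqrt N)$, the value $V_{\max}$ of the initial cell tends to zero in probability.

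If $\mathcal T$ is a hazard, part 2 describes a false safety certificate for dynamics within $\eta$ of the zero function, which belongs to every RKHS.

**Remark 5.** Kernel-embedding methods estimate the transition law directly by $\sum_i\omega_i(x)\delta_{y_i}$ (Thorpe et al., 2020). For the BT kernel, this is always a sub-probability measure. For $n\ge2$ and any kernel under Assumption 1, its total variation is unbounded over data sets.

## 5. Case Study

We illustrate the mechanism in closed form. Let $f_1(x)=\eta\max\{-1,\min\{1,e_1^\top x/t\}\}$ be a small saturating term, where $e_1$ is the first unit vector. Place $N/2$ inputs at each of $\pm te_1$. For $k(x,x')=e^{-|x-x'|^2/2}$,
$$\mathbb E\,\mu_N(e_1)=\eta\,\frac{2e^{-(1+t^2)/2}\sinh t}{1-e^{-2t^2}+2\lambda/N}.$$
With $\lambda=\sigma_v^2=0.01$, $N=10^4$, $t=10^{-3}$, and $\eta=0.05$, this is about $15.2$. The true value is $0.05$, and the posterior standard deviation is at most one. For every BT kernel, the expected posterior mean lies in $[-0.05,0.05]$.

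The rougher kernel $e^{-|x-x'|}$ also passes this test, because all points lie on a line and Theorem 2 applies. By Theorem 1, for $n\ge3$ the full order $\sqrt N$ returns once the inputs are spread along a suitable slab.

## 6. Conclusion

We classified by dimension how robust GP regression with a continuous kernel can be. Under Assumption 1, amplification is unbounded in the plane and has the largest possible order from dimension three onward. The BT kernel avoids this obstruction, which gives a reason beyond speed to use it in formal verification. The exact planar rate for a given kernel, and the behavior of kernels fitted to the outputs, remain open.

## References

Bogunovic, I. and Krause, A. (2021). Misspecified Gaussian process bandit optimization. *NeurIPS*.

Bourdaud, G. and Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97.

Chou, K.C., Willsky, A.S., and Benveniste, A. (1994). Multiscale recursive estimation, data fusion, and regularization. *IEEE Trans. Automat. Control*, 39.

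Cohen, M.K., Daulton, S., and Osborne, M.A. (2022). Log-linear-time Gaussian processes using binary tree kernels. *NeurIPS*.

De Marchi, S. and Schaback, R. (2010). Stability of kernel-based interpolation. *Adv. Comput. Math.*, 32.

Dellacherie, C., Martínez, S., and San Martín, J. (2014). *Inverse M-Matrices and Ultrametric Matrices*. Springer.

Du, S.S., Kakade, S.M., Wang, R., and Yang, L.F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Falconer, K.J. (1980). Continuity properties of $k$-plane integrals and Besicovitch sets. *Math. Proc. Cambridge Philos. Soc.*, 87.

Fiedler, C., Scherer, C.W., and Trimpe, S. (2021). Practical and rigorous uncertainty bounds for Gaussian process regression. *AAAI*.

Gordon, G.J. (1995). Stable function approximation in dynamic programming. *ICML*.

Hangelbroek, T., Narcowich, F.J., and Ward, J.D. (2010). Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 42.

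Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

Jackson, J., Laurenti, L., Frew, E., and Lahijanian, M. (2020). Safety verification of unknown dynamical systems via Gaussian process regression. *IEEE CDC*.

Karvonen, T. and Oates, C.J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Lions, P.-L. and Villani, C. (1995). Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris*, 321.

Mairhuber, J.C. (1956). On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proc. Amer. Math. Soc.*, 7.

Martínez, S., Michon, G., and San Martín, J. (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM J. Matrix Anal. Appl.*, 15.

Schön, O., Naseer, S., Wooding, B., and Soudjani, S. (2024). Data-driven abstractions via binary-tree Gaussian processes for formal verification. arXiv:2407.21029.

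Song, G., Zhang, H., and Hickernell, F.J. (2013). Reproducing kernel Banach spaces with the $\ell^1$ norm. *Appl. Comput. Harmon. Anal.*, 34.

Thorpe, A.J., Ortiz, K.R., and Oishi, M.M.K. (2020). State-based confidence bounds for data-driven stochastic reachability using Hilbert space embeddings. arXiv:2010.08036.

Varopoulos, N.T. (1985). Hardy–Littlewood theory for semigroups. *J. Funct. Anal.*, 63.

Vazquez, E. and Bect, J. (2010). Pointwise consistency of the kriging predictor with known mean and covariance functions. *mODa 9*.

## Appendix A. Proof of Proposition 1

The kernel $\hat k_q$ is the covariance of $x\mapsto\xi_{\Psi_q(x)}$, where $\xi_\emptyset=0$ and the increments $\xi_a-\xi_{a^-}$ are independent centered Gaussians of variance $w_{|a|}$.

By induction from the leaves, the likelihood of the data in $\Xi(a)$ given $\xi_a$ is proportional to $\exp(-p_a(\xi_a-\bar y_a)^2/2)$. Indeed, integrating out an increment replaces $p_a$ by $(1-\gamma_a)p_a$, and multiplying the likelihoods of two children gives (5).

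Given $\xi_{a^-}$ and all data, $\xi_a$ has mean $(1-\gamma_a)\xi_{a^-}+\gamma_a\bar y_a$ and variance $(1-\gamma_a)w_{|a|}$. This gives (6).

If $p_a>0$, then $\bar y_a$ is a convex combination of the outputs in $\Xi(a)$. If $p_a=0$, then $\gamma_a=0$. Thus $\hat\mu_s$ is a convex combination of the outputs and zero. ∎

## Appendix B. Proof of Theorem 1

Let $m:=\min\{n,3\}$. Constants $C,c>0$ depend only on $k$ and may change between lines. We may assume that $\Lambda:=\Lambda_N(k,\lambda)$ is finite. Since $k$ is continuous, $\mathcal H_k$ is separable and $x\mapsto k_x$ is norm-continuous.

**Step 1: Coordinates from the kernel.** We claim that there are $z_0,\dots,z_m\in\mathbb X$ and a closed subcube $Z$, on which $k_{z_0}>0$, such that
$$F:=(k_{z_1}/k_{z_0},\dots,k_{z_m}/k_{z_0})$$
maps $Z$ onto a set $E\subset\mathbb R^m$ of positive Lebesgue measure.

The argument is a version of Nöbeling's projection theorem. We use the following facts on the topological dimension of separable metric spaces (Hurewicz and Wallman, 1941, Chs. II–IV).

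- An $n$-cube has dimension $n$, and passing to a subspace does not increase dimension.
- A countable union of closed zero-dimensional subspaces is zero-dimensional.
- A union of $m$ zero-dimensional subspaces has dimension at most $m-1$.

Assumption 1 implies $k(x,x)>0$. Fix $z_0$ and a subcube $Z$ on which $k_{z_0}>0$. Let $(z_j)_{j\ge1}$ be dense in $\mathbb X$, and put $\varphi_j:=k_{z_j}/k_{z_0}$ on $Z$. If $\varphi_j(x)=\varphi_j(x')$ for all $j$, then the continuous functions $k_x/k(z_0,x)$ and $k_{x'}/k(z_0,x')$ coincide. Assumption 1 then gives $x=x'$. By compactness, $\varphi=(\varphi_j)_j$ embeds $Z$ into $\mathbb R^{\mathbb N}$.

Suppose that $\varphi_J(Z)$ is a null set for every set $J$ of $m$ indices. Let $\tau_1,\tau_2,\dots$ be independent and uniform on $[0,1]$. Almost surely, $\tau_J\notin\varphi_J(Z)+\mathbb Q^m$ for all $J$. For such a $\tau$, the set $\varphi(Z)-\tau$ lies in $Y_0\cup\dots\cup Y_{m-1}$, where $Y_i$ consists of the sequences with exactly $i$ rational entries.

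Fixing the positions and values of these entries writes $Y_i$ as a countable union of relatively closed copies of $(\mathbb R\setminus\mathbb Q)^{\mathbb N}$. This space has a clopen base, so each $Y_i$ is zero-dimensional. Hence $n=\dim Z\le m-1$, a contradiction. Relabeling proves the claim.

**Step 2: Inputs in a slab.** Choose $R$ such that $|\zeta|\le R-1$ for all $\zeta\in E$. Fix $t\in(0,1]$, a unit vector $\theta\in\mathbb R^m$, and $r\in[-R,R]$. Set
$$u:=\sum_{j=1}^m\theta_jk_{z_j}-rk_{z_0},\qquad\text{so that}\quad u(x)=k(z_0,x)\,(\theta^\top F(x)-r)\ \text{ on }Z.$$
Suppose that all inputs lie in $\{x\in Z:|\theta^\top F(x)-r|\le t\}$. The vector $U:=[u(x_i)]_i$ lies in the range of $K_N$ and satisfies $\|U\|_\infty\le Ct$. Completing the square gives, for every $b\in\mathbb R^N$,
$$\begin{aligned}2b^\top U-b^\top(K_N+\lambda I)b&\le U^\top(K_N+\lambda I)^+U\\&=\sum_{j=1}^m\theta_j\,\omega(z_j)^\top U-r\,\omega(z_0)^\top U\le Ct\Lambda.\end{aligned}\tag{B.1}$$
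The equality uses $U=\sum_j\theta_jk_N(z_j)-rk_N(z_0)$.

**Step 3: Random inputs.** Let $\iota:E\to Z$ be a Borel right inverse of $F$, such as the lexicographically smallest preimage. Define the bounded measurable map
$$\Theta(\zeta):=k_{\iota(\zeta)}/k(z_0,\iota(\zeta))\in\mathcal H_k\quad(\zeta\in E),$$
and extend it by zero outside $E$. With $\chi(y):=\operatorname{sgn}(y)\mathbf 1(|y|\le1)$, put
$$\psi(\zeta):=\frac1t\,\chi\Big(\frac{\theta^\top\zeta-r}{t}\Big)\mathbf 1(\zeta\in E),\qquad A:=\int|\psi|\le2(2R)^{m-1},$$
$$M_{\theta,r}:=\int\psi(\zeta)(\theta^\top\zeta-r)\,d\zeta,\qquad W_{\theta,r}:=\int\psi(\zeta)\Theta(\zeta)\,d\zeta.$$

If $A>0$, we discretize by Maurey's empirical method. Draw $\zeta_1,\dots,\zeta_N$ independently with density $|\psi|/A$, and set
$$x_i:=\iota(\zeta_i),\qquad b_i:=\frac{A\operatorname{sgn}\psi(\zeta_i)}{N\,k(z_0,x_i)}.$$
These inputs lie in the slab. We have $\mathbb E\,b^\top U=M_{\theta,r}$ and $|b|^2\le C/N$. The vector $\sum_ib_ik_{x_i}$ is an average of $N$ independent vectors with mean $W_{\theta,r}$ and norm at most $C$. Thus $\mathbb E\,b^\top K_Nb\le\|W_{\theta,r}\|^2+C/N$.

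Apply (B.1) to $\gamma b$, for any $\gamma>0$, and take expectations:
$$2\gamma M_{\theta,r}-\gamma^2\Big(\|W_{\theta,r}\|^2+C\frac{1+\lambda}N\Big)\le Ct\Lambda.\tag{B.2}$$
If $A=0$, then $M_{\theta,r}=0$ and (B.2) holds trivially.

**Step 4: Averaging over slabs.** By Fubini's theorem,
$$\int_{-R}^RM_{\theta,r}\,dr=\operatorname{vol}(E)\int_{-t}^t\frac{|y|}t\,dy=t\operatorname{vol}(E).$$
Let $D(t):=\iint\|W_{\theta,r}\|^2\,dr\,d\theta$, with $d\theta$ the uniform probability measure on the sphere. Integrating (B.2) over $r\in[-R,R]$ and $\theta$, and then optimizing over $\gamma$, yields
$$\Lambda\ge\frac{c\,t}{D(t)+(1+\lambda)/N}.\tag{B.3}$$

We bound $D(t)$ by the Fourier argument for smoothing of the Radon transform (see Falconer, 1980). For $|r|>R$ we have $W_{\theta,r}=0$. The Fourier transform of $r\mapsto W_{\theta,r}$ at frequency $\varrho$ is $\widehat\chi(-t\varrho)\widehat\Theta(\varrho\theta)$. Plancherel's theorem for Hilbert-valued functions and polar coordinates give
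$$D(t)=c_m\int_{\mathbb R^m}\frac{|\widehat\chi(t|\xi|)|^2}{|\xi|^{m-1}}\,\|\widehat\Theta(\xi)\|^2\,d\xi.$$
Here $\int\|\widehat\Theta\|^2<\infty$, because $\Theta$ is bounded and compactly supported. Moreover,
$$|\widehat\chi(y)|=\frac{2(1-\cos y)}{|y|}\le\min\{|y|,2\}.$$

**Step 5: Conclusion.** If $m=3$, then $D(t)\le Ct^2$. Taking $t=\sqrt{(1+\lambda)/N}$ in (B.3) proves part 1.

If $m=2$, the function $|\widehat\chi(y)|^2/|y|$ is bounded by $2$ and tends to zero as $y\to0$. Dominated convergence gives $D(t)/t\to0$. Letting first $N/(1+\lambda)\to\infty$ and then $t\to0$ in (B.3) proves part 2. ∎

## Appendix C. Proof of Theorem 2

Let $p:=1/(1-\alpha)\in(1,2)$ and $\phi(y):=\operatorname{sgn}(y)|y|^{p-1}$. We show that there is $\nu_0\in(0,\frac14]$ such that, for $1<s\le1+\nu_0$ and every real Schwartz function $g$ on $\mathbb R^2$,
$$\int\phi(g)\,(1-\Delta)^sg\,dx\ge0.\tag{C.1}$$
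We use the substitution from the Stroock–Varopoulos inequality, which covers $s\le1$ (Varopoulos, 1985). Step 2 controls the extra term that appears for $s>1$. It is related to the composition estimates of Bourdaud and Meyer (1991) and Lions and Villani (1995).

**Step 1: Arithmetic progressions.** Let $e(a,b):=(a-b)^2/(|a|+|b|)$, with $e(0,0):=0$. This function is $3$-Lipschitz in each argument and is at most $|a-b|$. For $a_i=a_0+id$ and an integer $M\ge1$, we claim that
$$\sum_{i=0}^{M-1}e(a_i,a_{i+1})^2\le12M^{-2}e(a_0,a_M)^2.\tag{C.2}$$
Assume $d\ne0$ and put $L:=|a_0|+|a_M|$. The right side equals $12M^2d^4/L^2$.

If $L\le2M|d|$, the right side is at least $3d^2$. We have $|a_i|+|a_{i+1}|\ge\max\{|d|,|a_i+a_{i+1}|\}$, and the numbers $a_i+a_{i+1}$ are spaced by $2|d|$. The left side is thus at most $2d^2\big(1+\sum_{j\ge1}(2j)^{-2}\big)<3d^2$.

If $L>2M|d|$, all $a_i$ have the same sign and $|a_i|\ge L/4$. The left side is then at most $4Md^4/L^2$. This proves (C.2).

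**Step 2: A nonlinear Hardy inequality.** For $u\in L^2(\mathbb R^2)$, write $\partial_hu:=u(\cdot+h)-u$, and define the bounded functions
$$R(h):=\int e(u(x),u(x+h))^2\,dx,\qquad S(h):=\|\partial_h^2u\|_2^2.$$
Fix $h_0>0$ and $s\in(1,\frac54]$. Write $\langle Y\rangle:=\int_{|h|>h_0}Y(h)|h|^{-2-2s}\,dh$. For $Y\ge0$ and $M\ge1$, a change of variables gives
$$\langle Y(M\,\cdot)\rangle\le M^{2s}\langle Y\rangle.\tag{C.3}$$

Let $(a_i)_{i=0}^M$ be the arithmetic progression from $u(x)$ to $u(x+Mh)$. The deviations $u(x+ih)-a_i$ vanish at both ends and have the same second differences as $u(x+ih)$. They are therefore bounded by $C_M\sum_{j=0}^{M-2}|\partial_h^2u(x+jh)|$. Combining this with (C.2) and the Lipschitz property of $e$, and integrating over $x$, we obtain
$$MR(h)\le24M^{-2}R(Mh)+C_M'S(h).$$
Take $M=48^2$, so that $24M^{2s-3}\le\frac12$. Since $\langle R\rangle<\infty$, (C.3) yields
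$$\langle R\rangle\le C_0\langle S\rangle,\tag{C.4}$$
with $C_0$ independent of $u$, $s$, and $h_0$.

**Step 3: The homogeneous operator.** Put $\kappa:=(2-p)/p\in(0,1)$ and
$$G(y):=\int_0^y|r|^\kappa\,dr,\qquad P(y):=\int_0^y|r|^{-\kappa}\,dr,\qquad u:=G^{-1}(g).$$
Then $u^2$ is a constant multiple of $|g|^p$, so $u\in L^2$. Also, $P(u)$ is a positive multiple of $\phi(g)$. Define
$$\begin{aligned}\beta(a,b)&:=(G(b)-G(a))(P(b)-P(a))-(b-a)^2\\&=\int_a^b\!\!\int_a^b\big(\cosh(\kappa\log|r/r'|)-1\big)\,dr\,dr'.\end{aligned}$$
Both $\beta$ and $e^2$ are continuous and homogeneous of degree two. On the unit circle, $e$ vanishes only where $a=b$, and near those points $\beta=O((a-b)^4)$. Hence $0\le\beta\le C_pe^2$. It follows that $J(h):=\int\beta(u(x),u(x+h))\,dx$ satisfies $0\le J\le C_pR$.

Let $L_hg:=2g-g(\cdot+h)-g(\cdot-h)$. Then
$$\int P(u)L_hg=\int\partial_hP(u)\,\partial_hg=\|\partial_hu\|_2^2+J(h).$$
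The identity $L_h^2=4L_h-L_{2h}$ gives $S(h)=4\|\partial_hu\|_2^2-\|\partial_{2h}u\|_2^2$, and hence
$$\int P(u)L_h^2g=S(h)+4J(h)-J(2h).$$
By (C.3) and (C.4),
$$\Big\langle\int P(u)L_h^2g\Big\rangle\ge\langle S\rangle-(4^s-4)\langle J\rangle\ge\big(1-(4^s-4)C_pC_0\big)\langle S\rangle.$$
Choose $\nu_0$ so that the last coefficient is nonnegative for all $s\le1+\nu_0$.

Since $\|L_h^2g\|_1\le C_g\min\{1,|h|^4\}$, the integral $\int L_h^2g\,|h|^{-2-2s}\,dh$ converges in $L^1$. Its Fourier multiplier, $\int(2-2\cos h^\top\xi)^2|h|^{-2-2s}\,dh$, is a positive multiple of $|\xi|^{2s}$. As $\phi(g)$ is bounded, letting $h_0\to0$ gives $\int\phi(g)(-\Delta)^sg\ge0$.

**Step 4: The remaining terms.** With $\nu=s-1$ and $r\ge0$,
$$(1+r)^s-r^s=s\int_0^1(r+\tau)^\nu\,d\tau=c_\nu\int_0^1\!\!\int_0^\infty(1-e^{-t\tau}e^{-tr})\,t^{-1-\nu}\,dt\,d\tau,$$
where $c_\nu>0$. The heat semigroup is a contraction on $L^p$, so Hölder's inequality gives $\int\phi(g)(g-e^{-t\tau}e^{t\Delta}g)\ge0$. Integrating this inequality and adding Step 3 proves (C.1).

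**Step 5: The weights.** Let $\pi:=\delta_x-\sum_i\omega_i(x)\delta_{x_i}$. Now let $g:=\int k(z,\cdot)\,\pi(dz)$ be the residual from (2), defined on all of $\mathbb R^2$. For $t>0$, the function $e^{t\Delta}g$ is Schwartz, and $(1-\Delta)^se^{t\Delta}g$ is a fixed positive multiple of $e^{t\Delta}\pi$.

As $t\to0$, we have $e^{t\Delta}g\to g$ uniformly, and $e^{t\Delta}\pi\to\pi$ weakly with bounded total variation. Thus (C.1) gives $\int\phi(g)\,d\pi\ge0$. By (2), this reads
$$\lambda^{p-1}\sum_i|\omega_i(x)|^p\le\sigma_N(x)^{2(p-1)}.$$
Hölder's inequality and $1-1/p=\alpha$ prove part 1.

For $n=1$, the kernel $e^{-|x-x'|}$ corresponds to $s=1$. In this case (C.1) holds on $\mathbb R$ for every $p\in(1,2)$, because $-\Delta g=\lim_{t\to0}(g-e^{t\Delta}g)/t$. Step 5 and the limit $p\downarrow1$ prove part 2. ∎

## Appendix D. Proof of Corollary 2

**Part 1.** We construct the inputs in stages, together with nested closed cubes $Q_1=\mathbb X\supset Q_2\supset\cdots$. Suppose that $N$ inputs have been chosen before stage $j$. Let $k'$ be their posterior covariance kernel, and take a subcube $Q\subset Q_j$ containing none of them.

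The kernel $k'$ satisfies Assumption 1 on $Q$. For $\lambda>0$, this follows from $k'\succeq\lambda k/(\lambda+\operatorname{tr}K_N)$. For $\lambda=0$, its Gram matrices at distinct points of $Q$ are Schur complements of positive-definite matrices.

By Theorem 1, for sufficiently large $N'$ there are $N'$ inputs and a test point in $Q$ whose weights under $k'$ have $\ell^1$ norm above $j\,r_{N+N'}$. By block elimination, these are also the weights of the new inputs in the joint regression under $k$. For $\lambda=0$ we first merge repeated inputs, which changes neither the predictor nor the norm.

By continuity, the strict inequality holds for all test points in some subcube $Q_{j+1}\subset Q$. End the stage by appending the $j$-th point of a fixed dense sequence.

Take $x^*\in\bigcap_jQ_j$. Equal inputs have equal weights, so the functional $f\mapsto\mu_N(x^*)/r_N$ on $C(\mathbb X)$ has norm $\|\omega(x^*)\|_1/r_N$. These norms are unbounded, and the Banach–Steinhaus theorem gives the claim.

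**Part 2.** Apply part 1 with $\lambda=0$. We obtain $f$, $x^*$, and increasing finite sets $T_j$ with dense union, whose interpolants satisfy $|I_jf(x^*)|\to\infty$.

Suppose that a sample contains only points of $T_j$, each at least $M_j$ times. The posterior then uses averaged outputs with noise variances at most $\sigma_v^2/M_j$. For large $M_j$, it follows that $|\mu_N(x^*)-I_jf(x^*)|\le1$ with conditional probability at least $1-2^{-j}$.

We assign positive masses to the points inductively, with mass one on $T_1$ and total mass at most two. Given the masses on $T_j$, choose $N_j>N_{j-1}$ so large that $N_j$ samples contain each point of $T_j$ at least $M_j$ times with probability at least $1-2^{-j}$, for any normalizing constant in $[1,2]$. Then require all later masses to sum to at most $2^{-j}/N_j$.

The normalized distribution has full support. By the Borel–Cantelli lemma, almost surely $|\mu_{N_j}(x^*)-I_jf(x^*)|\le1$ for all large $j$.

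**Part 3.** The bound $\Lambda_N\le1$ passes to the pointwise limit $q=\infty$. If every cell of depth $l$ contains $M$ inputs, then using uniform weights on them in (2) gives
$$\sup_x\sigma_N^2(x)\le2\sum_{j>l}w_j+\lambda/M.$$
Hence $\sup_x\sigma_N(x)\to0$ for a dense sequence. Given $\eta>0$, approximate $f$ within $\eta$ by a function that is constant on the cells of some depth. This function lies in the RKHS because all $w_l>0$. Then (3) gives $\limsup_N\|\mu_N-f\|_\infty\le2\eta$. ∎

## Appendix E. Proof of Theorem 3

Fix $d$, a leaf $s$, and $x\in\Xi(s)$. First run (5) and (6) on noise-free outputs. For every nonempty prefix $a$ of $s$ with $\gamma_a>0$, the number $\bar y_a$ is an average of values of $f_d$ on $\Xi(a)$. Thus $|\bar y_a-f_d(x)|\le\rho_a$. Induction along the prefixes gives $|\hat\mu_a-f_d(x)|\le b_a$.

By (2), the noise adds to $\hat\mu_{s,d}$ a centered Gaussian of variance $\sigma_v^2|\omega(x)|^2\le\hat\sigma_s^2$. This variable does not depend on $x\in\Xi(s)$. A Gaussian tail bound and a union bound over the $2^qn$ pairs $(s,d)$ prove the inequality. Each sample and each node takes $O(n)$ operations. ∎

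## Appendix F. Proof of Theorem 4

**Part 1.** On the event of Theorem 3, we have $f(x)\in\mathsf B(\Psi_q(x))$ for every $x$. The true distribution of the successor cell therefore obeys (8). By induction on the horizon, the minimizing and maximizing iterates enclose the finite-horizon reachability probability from every $x$. Monotone convergence gives the claim.

**Part 2.** Apply Theorem 1 on a subcube disjoint from $\mathcal T$. For large $N$, it gives inputs and a state $x_{\rm init}$ with $\|\omega(x_{\rm init})\|_1\ge c\sqrt N$. Choose a continuous $f_1$ with $\|f_1\|_\infty\le\eta$ and $f_1(x_i)=\eta\operatorname{sgn}\omega_i(x_{\rm init})$. Set the other components to zero. Then
$$V(x_{\rm init})\ge p_0:=\min_{\|m\|_\infty\le\eta}\mathcal N(\mathcal T|m,\sigma_v^2I_n)>0.$$

The noise-free posterior mean of $f_1$ is at least $c\eta\sqrt N$ at $x_{\rm init}$, and its RKHS norm is at most $\eta\sqrt{N/\lambda}$. Since $x\mapsto k_x$ is uniformly continuous, this mean is at least $c\eta\sqrt N/2$ within a distance $h$ of $x_{\rm init}$ that does not depend on $N$.

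At the fixed point of the initial cell $s$, the noise contributes a Gaussian of variance at most $\bar k$. The box has radius $o(\sqrt N)$, so the distance from $\mathsf B(s)$ to $\mathbb X$ tends to infinity in probability. Hence $V_{\max}(s)\le1-\underline{\mathbf t}(\bot|s)\to0$ in probability. ∎
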